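Claude

*Autonomous unpublished manuscript*

UDC 519.626.2; 517.977.5

# SLOW CONVERGENCE AND DIVERGENCE OF LOCAL SEARCH IN BOLZA PROBLEMS WITH SEMIALGEBRAIC DATA

Local search by successive linearization is studied for Bolza problems with a linear system, a convex compact control set, a quadratic control cost, and strongly convex, continuously differentiable state terms. All data are semialgebraic. If the integral state term is replaced by a quadrature with positive weights, the exact method converges, and its values approach their limit at the rate $O(1/s)$. We construct problems with at most ten states in which these conclusions fail for the integral itself. From an open dense set of initial controls, the values may converge more slowly than a prescribed power of $s$, or arbitrarily slowly along a subsequence, and the states may have no limit. The gradient of the integrand in these problems is continuous but not Lipschitz.

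**Keywords:** nonconvex optimal control, local search, semialgebraic data, lower bounds, Riccati equation.

**1. Introduction.** Much of the convergence theory of nonconvex optimization rests on the fact that semialgebraic functions cannot oscillate infinitely often. One may expect the same fact to govern iterative methods of Optimal Control (OC), at least for linear systems on a finite horizon. We show that it does not.

We consider the local search method of Strekalovsky [1] for maximizing a Bolza functional that is convex in the state. It is a continuous-time form of the d.c. algorithm [2]. In [1] the objective values are shown to converge, without a rate. Theorem 2 of [1] also asserts that the states converge under strong convexity, but its argument gives only square summability of the steps.

In finite dimensions, both a rate and convergence of the iterates follow for semialgebraic data from the Kurdyka–Łojasiewicz inequality [3–6]. Accordingly, the examples of slow convergence in [7, 8] and of divergence of descent methods in [9, 10] either depend on the number of iterations or are not semialgebraic. In Hilbert space, the Łojasiewicz inequality may fail even for quadratic forms [11]. The closest example known to us is that of Park and Pego [12], a nonlocal gradient flow with a polynomial nonlinearity that diverges from specially constructed initial data with infinitely many values.

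Our examples are semialgebraic and satisfy all the assumptions of [1, Theorem 2]. They work for every initial control outside one face of the admissible set, including constant controls. In each of them the values tend to the global optimum. Nevertheless, the error can exceed $s^{-\alpha}$ for all large $s$, with any prescribed $\alpha>0$, or exceed any prescribed null sequence infinitely often. In a further example the states diverge. Thus no general rate can be added to the convergence of values in [1], and Theorem 2 of [1] fails, even for semialgebraic data. The examples use an integrand whose gradient is not Lipschitz, which [1] permits.

The main tool is an exact realization of functions such as $\varepsilon^\beta\cos(\omega\ln\varepsilon)$ as partial maxima of a semialgebraic Bolza functional. Oscillation in logarithmic time is familiar from chattering control [13]. The winding ridge used for divergence is a variant of the "Mexican hat" [9]. The use of nearly vanishing trigonometric sums is borrowed from work on the continuous Skolem problem [14].

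Section 2 describes the class of problems and the method. Section 3 records the positive result for discretized problems. In Section 4 we solve an auxiliary linear-quadratic problem, from which the examples are assembled in Section 5. Their common convergence features are derived in Section 6. Section 7 proves the lower bounds, Section 8 proves divergence, and Section 9 contains closing remarks.

**2. Formulation of the problem.** On $T=[-1,1]$ we take the system

$$\dot x(t)=B(t)u(t),\quad x(-1)=0\in\mathbb R^n,\quad u\in\mathcal U=\{u\in L_\infty^r(T)\mid u(t)\in U\ \text{a.e.}\}\tag{1}$$

and the problem

$$(\mathcal P):\quad J(u):=G(u)-\tfrac12\|u\|^2\uparrow\max_{u\in\mathcal U},\qquad G(u):=\varphi(x(1))+\int_T g(x(t),t)\,dt.\tag{2}$$

Here $\|\cdot\|$ is the norm of $L_2(T)$. The optimal value is denoted by $\mathcal V(\mathcal P)$. A set is semialgebraic if it is a finite Boolean combination of sets given by real polynomial inequalities. A mapping is semialgebraic if its graph is.

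**Definition.** Problem $(\mathcal P)$ is called *tame* if:

- $U$, $B$, $\varphi$ and $g$ are semialgebraic;
- $U$ is convex and compact, and $B$ is continuous;
- $\varphi$, $g$ and their gradients in $x$ are continuous on $\mathbb R^n$ and $\mathbb R^n\times T$, respectively;
- $\varphi$ and all $g(\cdot,t)$ are strongly convex on $\mathbb R^n$ with modulus $1/2$.

We have $\nabla G(u)(t)=B(t)^\top\psi(t)$, where $\psi(t)=\nabla\varphi(x(1))+\int_t^1\nabla g(x(t'),t')\,dt'$ is the adjoint state. The problem linearized at $u^s$ has the unique solution

$$u^{s+1}(t)=\Pi_U\big(\nabla G(u^s)(t)\big),\tag{3}$$

where $\Pi_U$ is the projection onto $U$. This exact step satisfies rule (12) of [1] for any tolerances.

Put $p_s=\|u^{s+1}-u^s\|$. Strong concavity of the linearized functional and convexity of $G$ give

$$J(u^s)+\tfrac12p_s^2\leqslant\max_{u\in\mathcal U}\Big[G(u^s)+\langle\nabla G(u^s),u-u^s\rangle-\tfrac12\|u\|^2\Big]\leqslant J(u^{s+1}).\tag{4}$$

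Hence $J(u^s)$ increases to a limit $J_*$, and $p_s\to0$. Below, $c$ and $C$ denote positive constants that may change from line to line, and $t_+=\max(t,0)$.

**3. Discretized problem.** For comparison, take a tame problem and replace the integral of $g$ by a finite, possibly empty, sum $\sum_jc_jg(x(t_j),t_j)$ with $c_j>0$. The controls may range over $\mathcal U$, or over its elements that are constant on the intervals of a fixed finite partition. The following argument is the standard one [4, 5], applied to a conjugate potential as in [15].

Now $G(u)=\Phi(\mathcal Tu)$, where $\mathcal Tu$ lists finitely many states and $\Phi$ is semialgebraic, $C^1$ and strongly convex. Put

$$\Psi(z)=\max_u\big[\langle z,\mathcal Tu\rangle-\tfrac12\|u\|^2\big]-\Phi^*(z),$$

where $\Phi^*$ is the convex conjugate. Both terms are $C^1$. The first is either semialgebraic or the integral over $T$ of a locally bounded semialgebraic function of $(z,t)$. Such integrals are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [16].

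Kurdyka's inequality [3, 4] therefore applies to $\Psi$. For each bounded set it provides a continuous concave increasing function $\Upsilon$ on some interval $[0,\bar r)$, of class $C^1$ on $(0,\bar r)$ and with $\Upsilon(0)=0$, such that on this set

$$\Upsilon'(J_*-\Psi(z))\,|\nabla\Psi(z)|\geqslant1\quad\text{whenever }0<J_*-\Psi(z)<\bar r.$$

The points $z_s=\nabla\Phi(\mathcal Tu^s)$ are bounded, $\Psi(z_s)$ is the middle term of (4), and $\nabla\Psi(z_s)=\mathcal T(u^{s+1}-u^s)$. Thus $r_s=J_*-\Psi(z_s)$ decreases to zero, and $r_s-r_{s+1}\geqslant p_{s+1}^2/2$.

If some $r_s$ vanishes, the sequence is eventually constant. Otherwise, after multiplying $\Upsilon$ by a constant, we have $\Upsilon'(r_s)p_s\geqslant1$ for large $s$. Hence

$$\Upsilon(r_s)-\Upsilon(r_{s+1})\geqslant\frac{p_{s+1}^2}{2p_s}\geqslant p_{s+1}-\frac{p_s}2,$$

and $\sum p_s<\infty$. Also $\Upsilon'(r)\leqslant\Upsilon(r)/r\leqslant1/r$ for small $r$. So eventually $p_s\geqslant r_s$ and $r_s-r_{s+1}\geqslant r_{s+1}^2/2$, which gives $r_s=O(1/s)$. By (4), we obtain the following statement.

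**Proposition.** *For each of the above discretizations of a tame problem and each initial control, exact local search satisfies $\sum_s\|u^{s+1}-u^s\|<\infty$ and $J_*-J(u^s)=O(1/s)$.*

**4. An auxiliary linear-quadratic problem.** We construct a problem that depends semialgebraically on a parameter $\varepsilon$, while its value oscillates in $\ln\varepsilon$.

Fix frequencies $\omega_1,\dots,\omega_\ell>0$. Let $\mathbb E$ be the $4\ell$-dimensional algebra of real block-diagonal matrices with $\ell$ blocks of size $2\times2$, with inner product $\langle Z,Z'\rangle=\operatorname{tr}Z^\top Z'$. Take an integer $\mu>2\max\omega_i$. Let $M,\Delta\in\mathbb E$ have the blocks

$$\begin{pmatrix}0&-\omega_i\\ \omega_i&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\mu&0\\0&2\mu\end{pmatrix},$$

respectively. Each block of $\Delta+M$ has two distinct positive eigenvalues. So $\Delta+M=X\Delta'X^{-1}$ with $X\in\mathbb E$ and $\Delta'$ positive diagonal. Setting $H_0=X\Delta'X^\top$ and $S=(XX^\top)^{-1}$, and scaling $X$, we get

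$$\Delta+M=H_0S,\qquad H_0>0,\quad S\geqslant I.$$

Choose an odd integer $\kappa\geqslant3$ so large that

$$(\kappa-1)H_0+\Delta H_0+H_0\Delta\geqslant0,\qquad \kappa S+\Delta S+S\Delta\geqslant10SH_0S+4I.$$

With $D(t)=t^\Delta$, put

$$B_1(t)=t^{(\kappa-1)/2}D(t)H_0^{1/2},\qquad H=B_1B_1^\top,\qquad R_0(t)=t^{-\kappa}D(t)^{-1}SD(t)^{-1}.$$

The matrix $B_1$ is polynomial and vanishes at zero. On $(0,1]$, direct calculation gives

$$\dot H\geqslant0,\qquad-\dot R_0\geqslant10R_0HR_0+4I,\qquad HR_0=t^{-1}D(\Delta+M)D^{-1}.\tag{5}$$

We remove the singularity of $R_0$ at a scale $\varepsilon\in(0,1]$. For $t\in[0,1]$ let

$$\theta=t+\frac\varepsilon8\Big(1-\frac t\varepsilon\Big)_+^4,\qquad R(t,\varepsilon)=R_0(\theta),\qquad Q(t,\varepsilon)=-\partial_tR-RH(t)R.$$

Then $\max(t,\varepsilon/8)\leqslant\theta\leqslant1$ and $\partial_t\theta\geqslant1/2$. Also $\theta=t$ for $t\geqslant\varepsilon$. By (5),

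$$-\partial_tR\geqslant5RHR+2I,\qquad Q\geqslant2I,\qquad R(1,\varepsilon)=S.\tag{6}$$

The matrices $R$ and $Q$ are semialgebraic and $C^2$. Since $\theta\geqslant\varepsilon/8$, there is an integer $N\geqslant1$ such that they and their first two derivatives in $\varepsilon$ are $O(\varepsilon^{-N})$, uniformly in $t$.

Let $\dot Z=B_1V$ with $V\in L_2([0,1],\mathbb E)$. Differentiating $\langle RZ,Z\rangle$ and integrating, we obtain

$$\langle SZ(1),Z(1)\rangle+\int_0^1\big(\langle QZ,Z\rangle-|V|^2\big)dt=\langle R(0,\varepsilon)Z(0),Z(0)\rangle-\int_0^1|V-B_1^\top RZ|^2dt.\tag{7}$$

The same identity holds with $R$, $S$, $Q$ replaced by $2R$, $2S$, $-2\partial_tR-4RHR$. By (6), the last matrix is at least $\frac32Q$. This gives a Hardy-type inequality that is uniform in $\varepsilon$:

$$\langle SZ(1),Z(1)\rangle+\int_0^1\langle QZ,Z\rangle\,dt\leqslant\frac23\int_0^1|V|^2dt\qquad\text{if }Z(0)=0.\tag{8}$$

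For $a\in\mathbb E$ and $\lambda\in\mathbb R$, consider

$$\mathcal L(V)=\lambda\operatorname{tr}Z(1)+\tfrac12\langle SZ(1),Z(1)\rangle+\tfrac12\int_0^1\big(\langle QZ,Z\rangle-|V|^2\big)dt,\qquad Z(0)=a.$$

By (8), $\mathcal L$ is strongly concave with modulus $1/3$. Its gradient at $V=0$ has norm $O(|\lambda|+\varepsilon^{-N}|a|)$. The same bound therefore holds for its maximizer, and for the optimal trajectory in the uniform norm.

To compute the maximum, take $\widetilde V=V-B_1^\top RZ$ as a new control. This is a bijective change of variable. Let $Y(t)$ be the transition matrix of $\dot Z=HRZ$ from time $t$ to time $1$. Then $Z(1)=Y(0)a+\int_0^1YB_1\widetilde V\,dt$, and (7) yields

$$\max\mathcal L=\tfrac12\langle R(0,\varepsilon)a,a\rangle+\lambda\operatorname{tr}(Y(0)a)+\tfrac12\lambda^2\Gamma(\varepsilon),\qquad\Gamma(\varepsilon)=\int_0^1|YB_1|^2dt.$$

For $t\geqslant\varepsilon$, the last identity in (5) gives $Y(t)=e^{-M\ln t}D(t)^{-1}$. For $t=\varepsilon t'$ with $0\leqslant t'\leqslant1$, we have

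$$B_1(t)=\varepsilon^{(\kappa-1)/2}D(\varepsilon)B_1(t'),\qquad R(t,\varepsilon)=\varepsilon^{-\kappa}D(\varepsilon)^{-1}R(t',1)D(\varepsilon)^{-1}.$$

Hence $Y(\varepsilon t')=e^{ML}Y_1(t')D(\varepsilon)^{-1}$, where $L=\ln(1/\varepsilon)$ and $Y_1$ denotes $Y$ for $\varepsilon=1$. Exponentials of multiples of $M$ are orthogonal, so

$$\Gamma(\varepsilon)=\frac{1-\varepsilon^\kappa}{\kappa}\operatorname{tr}H_0+\varepsilon^\kappa\int_0^1|Y_1B_1|^2dt.$$

We have proved the following.

**Lemma 1.** *For $0<\varepsilon\leqslant1$, the functional $\mathcal L$ is strongly concave with modulus $1/3$. Its optimal trajectory satisfies $|Z(t)|\leqslant C(|\lambda|+\varepsilon^{-N}|a|)$, and*

$$\max\mathcal L=\tfrac12\langle R(0,\varepsilon)a,a\rangle+\lambda\operatorname{tr}\big(e^{ML}Y_1(0)D(\varepsilon)^{-1}a\big)+\tfrac12\lambda^2\Gamma(\varepsilon),\tag{9}$$

*where $\Gamma$ is a polynomial.*

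**5. Construction of the examples.** We now turn $\varepsilon$ into a function of the state. Put

$$m=N+3,\qquad k=N+4,\qquad\beta=3k.$$

These numbers depend only on the frequencies. A *profile* is a function

$$P(\xi,L)=P_0(\xi,e^{-L})+\sum_{i=1}^\ell\big(P_i(\xi)\cos\omega_iL+\widetilde P_i(\xi)\sin\omega_iL\big),\qquad L\geqslant0,$$

where $P_0,P_i,\widetilde P_i$ are polynomials. The sum can be written as $\operatorname{tr}(e^{ML}\mathcal A(\xi))$ with a polynomial $\mathcal A\colon\mathbb R\to\mathbb E$. Fix a profile. Let $d=2$ if it depends on $\xi$, and $d=1$ otherwise.

*The system.* The state is $x=(y,Z)$ and the control is $u=(v,V)$, both in $\mathbb R^d\times\mathbb E$. Thus $n=r=d+4\ell$. Let

$$\dot y=b(t)v,\qquad\dot Z=B_1(t_+)V,\qquad b(t)=b_0\,(-t)_+.$$

On $[-1,0]$ we have $Z=0$. On $[0,1]$ the component $y$ is constant, with value $y[u]=\int_Tbv\,dt$.

For a scalar component, $y_i(1)^2+\int_Ty_i^2dt=\langle Kv_i,v_i\rangle$. Here $K$ is the compact nonnegative operator with kernel $b(t)b(t')(2-\max(t,t'))$. Choose $b_0>0$ so that $\|K\|=1$. The kernel is positive on $[-1,0)^2$ and zero elsewhere. By the Perron–Jentzsch theorem, the eigenvalue $1$ is simple and has a unit eigenfunction $w\geqslant0$, with $\langle b,w\rangle>0$. The form of the kernel gives

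$$Kv_i\geqslant2\langle b,v_i\rangle b\quad\text{for }v_i\geqslant0;\qquad\text{in particular, }w\geqslant2\langle b,w\rangle b.\tag{10}$$

*The control set.* Put $\Theta(y)=\frac18\operatorname{dist}(y,[-1,1]^d)^2$, and let $G_0$ be the functional $G$ built from

$$g_0(x)=\tfrac12|x|^2,\qquad\varphi_0(x)=\tfrac12|y|^2-\Theta(y)+\tfrac12\langle SZ,Z\rangle.$$

The vector $\nabla\Theta(y)-y/4$ is bounded. Hence $\nabla G_0(u)$ differs by a uniformly bounded function from $\mathcal Ku$, where $\mathcal K$ is the self-adjoint operator with

$$\langle\mathcal Ku,u\rangle=\tfrac34|y(1)|^2+\langle SZ(1),Z(1)\rangle+\int_T|x|^2dt.$$

We have $\|\mathcal K\|<1$. For the $V$ component this follows from (8). For each $v_i$ the form is $\langle Kv_i,v_i\rangle-\frac14\langle b,v_i\rangle^2$, and we use compactness and $\langle b,w\rangle\ne0$.

Consequently there are $c_0\in(0,1)$ and $C_0$ with the following property. If $\sup_t|q(t)-\nabla G_0(u)(t)|\leqslant1$, then

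$$\|q\|\leqslant(1-c_0)\|u\|+C_0,\qquad\sup_t|q(t)|\leqslant C_0(1+\|u\|).\tag{11}$$

Set $\rho=C_0(2+C_0/c_0)$ and

$$U=\{u\mid|u|\leqslant\rho,\ v_1\geqslant0\},\qquad\mathcal U_+=\{u\in\mathcal U\mid y_1[u]>0\}.$$

An admissible control lies outside $\mathcal U_+$ only if $v_1=0$ a.e. on $[-1,0]$. So $\mathcal U_+$ is open and dense in $\mathcal U$, in both the $L_2$ and the $L_\infty$ topology.

*The functional.* Let $\delta\in(0,1)$ be small; it is chosen last. With $\sigma(z)=z/\sqrt{1+z^2}$, define for $y_1>0$

$$\varepsilon=\delta\sigma(y_1),\qquad\xi=\sqrt2\,\sigma(y_2),\qquad a=\varepsilon^{2k}D(\varepsilon)Y_1(0)^{-1}\mathcal A(\xi).$$

The variable $\xi$ is omitted if $d=1$. For $y_1>0$, put

$$\begin{aligned}
h&=\max_{E\in\mathbb E,\ |E|\leqslant\varepsilon^m}\big\langle(Q(t_+,\varepsilon)-I)E,\ Z+a-\tfrac12E\big\rangle,\\
g&=\tfrac12|y|^2+\tfrac12|Z+a|^2+h-\tfrac12\langle Q(0,\varepsilon)a,a\rangle,\\
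\varphi&=\tfrac12|y|^2-\Theta(y)+\tfrac12\langle S(Z+a),Z+a\rangle+\varepsilon^k\operatorname{tr}(Z+a)+\varphi_1,\\
\varphi_1&=\tfrac12\big\langle(Q(0,\varepsilon)-R(0,\varepsilon))a,a\big\rangle-\tfrac12\varepsilon^{2k}\Gamma(\varepsilon)+\varepsilon^\beta P_0(\xi,\varepsilon).
\end{aligned}\tag{12}$$

For $y_1\leqslant0$, put $g=g_0$ and $\varphi=\varphi_0$. These functions are semialgebraic by the Tarski–Seidenberg theorem.

To check their regularity, substitute $E=\varepsilon^mE'$. Then $g-g_0$ is a maximum, over $|E'|\leqslant1$, of functions that are $C^2$ in $x$. Since $m=N+3$, these functions and their gradients are bounded by $C\varepsilon^2(1+|Z|)$, and their Hessians by $C\varepsilon(1+|Z|)$. The constant is independent of $t$, $E'$ and $\delta$. In particular, their extensions by zero to $y_1\leqslant0$ are $C^2$. The same bounds hold for $\varphi-\varphi_0$. In both cases the derivative in $y_2$ is bounded by $C\varepsilon^{2k}(1+|Z|)$, because $\xi$ enters only through $a$ and $\varepsilon^\beta P_0$.

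For $y_1>0$ the maximizer $E'$ is unique, since $Q-I\geqslant I$. Danskin's theorem and the above bounds show that $\nabla_xg$ exists everywhere and is continuous in $(x,t)$.

To obtain convexity on all of $\mathbb R^n$, multiply $g-g_0$ and $\varphi-\varphi_0$ by a nonnegative, compactly supported, semialgebraic $C^2$ function of $Z$. Choose it equal to one near all values of $Z$ reachable under $\mathcal U$. The Hessians above become $O(\delta)$ everywhere. The functions $g_0$ and $\varphi_0$ are strongly convex with modulus $3/4$, and maxima preserve strong convexity. So the resulting problem is tame for small $\delta$. After decreasing $\delta$, we also have (11) with $q=\nabla G(u)$ for all $u\in\mathcal U$.

The cutoff changes neither $J$ nor $\nabla J$ on $\mathcal U$. When we evaluate $J$ outside $\mathcal U$, we use (12) without the cutoff.

*The partial maximum.* Completing the square in $h$ gives

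$$\tfrac12|Z+a|^2+h=\tfrac12\langle Q(Z+a),Z+a\rangle-\tfrac12\min_{|E|\leqslant\varepsilon^m}\big\langle(Q-I)(Z+a-E),Z+a-E\big\rangle.$$

Denote the subtracted term by $h_1$. It is nonnegative, convex in $Z$, and zero when $|Z+a|\leqslant\varepsilon^m$. For small $\delta$ we have $|a|\leqslant\varepsilon^m$. Hence $g(y,0,t)=\frac12|y|^2$ for $t\leqslant0$.

It follows that, if $y=y[u]$ and $y_1>0$, then

$$\begin{aligned}J(u)={}&-\tfrac12\sum_{i=1}^d\langle(I-K)v_i,v_i\rangle-\tfrac12\int_{-1}^0|V|^2dt+\mathcal L(V)-\int_0^1h_1\,dt\\&-\Theta(y)-\tfrac12\langle Q(0,\varepsilon)a,a\rangle+\varphi_1.\end{aligned}\tag{13}$$

Here $\mathcal L$ is taken with $\lambda=\varepsilon^k$, and its trajectory is $Z+a$.

Maximize (13) over all $u\in L_2$ with a given $y[u]=y$. The first term attains its maximum, zero, at $v_i=y_iw/\langle b,w\rangle$. By Lemma 1, the maximizer of $\mathcal L$ has $|Z+a|\leqslant C\varepsilon^k\leqslant\varepsilon^m$ for small $\delta$, so $h_1$ vanishes along it. Substituting (9), we find

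$$F(y):=\max_{u\in L_2,\ y[u]=y}J(u)=\begin{cases}\varepsilon^\beta P\big(\xi,\ln(1/\varepsilon)\big)-\Theta(y),&y_1>0,\\-\Theta(y),&y_1\leqslant0.\end{cases}\tag{14}$$

The second case follows from (8). The function $F$ is $C^1$.

On each affine subspace $\{y[u]=y\}$, the functional $J$ is strongly concave with a modulus independent of $y$. For $V$ this follows from (8) and the convexity of $h_1$. For $v_i$, the compression of the compact operator $K$ to $b^\perp$ has norm less than one, because $w\notin b^\perp$. Strong concavity gives (15) below. Formula (16) follows from the adjoint equation, the derivative bounds above, and the identity $g(y,0,t)=\frac12|y|^2$ for $t\leqslant0$.

**Lemma 2.** *For every profile and all sufficiently small $\delta$, the constructed problem is tame, (14) holds, and*

$$0\leqslant F(y[u])-J(u)\leqslant C\|\nabla J(u)\|^2.\tag{15}$$

*For $u\in\mathcal U_+$, the $v_i$ component of $\nabla G(u)$ equals*

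$$Kv_i+\big(\zeta_i-\partial_i\Theta(y[u])\big)b,\tag{16}$$

*with numbers $\zeta_i=\zeta_i(u)$ satisfying $|\zeta_1|\leqslant C\varepsilon^2$ and, if $d=2$, $|\zeta_2|\leqslant C\varepsilon^{2k}$. The constants do not depend on $\delta$.*

**6. Common convergence features.** Assume from now on that

$$P\leqslant0,\qquad\nabla F(y)\ne0\quad\text{whenever }y_1>0.\tag{17}$$

Then $J\leqslant0=J(0)$, so $\mathcal V(\mathcal P)=0$. Since $\varepsilon^2\leqslant\delta^2y_1$, we may take $\delta$ so small that $|\zeta_1|\leqslant y_1/4$. Start the method at any $u^0\in\mathcal U_+$ and write $y^s=y[u^s]$.

First we show that the constraints eventually play no role. If $u^s\in\mathcal U_+$, then (10), (16) and $\partial_1\Theta\leqslant y_1/4$ show that the $v_1$ component of $\nabla G(u^s)$ is at least $y_1^sb$. The projection (3) then multiplies $\nabla G(u^s)(t)$ by a factor in $(0,1]$. Therefore $u^{s+1}\in\mathcal U_+$.

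By (11), $\limsup\|u^s\|\leqslant C_0/c_0$, and so $\sup_t|\nabla G(u^s)(t)|\leqslant\rho$ for large $s$. Thus

$$u^{s+1}=u^s+\nabla J(u^s),\qquad p_s=\|\nabla J(u^s)\|\qquad\text{for large }s.\tag{18}$$

Let $\varepsilon_s$, $\xi_s$ and $L_s=\ln(1/\varepsilon_s)$ correspond to $y^s$.

Next we identify the limit points. The adjoint states are uniformly bounded and uniformly Lipschitz, so $\{u^s\}$ is precompact in $L_2$ by (3). Let $\bar u$ be a limit point and $\bar y=y[\bar u]$. By (18), $\nabla J(\bar u)=0$. By (15), $\bar u$ minimizes $F(y[u])-J(u)$, with value zero. The map $u\mapsto y[u]$ is onto, so $\nabla F(\bar y)=0$. Now (17) gives $\bar y_1=0$. Then (14) gives $\nabla\Theta(\bar y)=0$ and $J(\bar u)=0$.

Finally, we compare consecutive values of $\varepsilon_s$. Write $v_1^s=\lambda_sw+v_s^\perp$ with $v_s^\perp\perp w$. By (10), $\lambda_s\geqslant2\langle b,w\rangle y_1^s>0$. Since $y_1^s\to0$, formulas (16) and (18) give

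$$v_1^{s+1}=Kv_1^s+o(\lambda_s).$$

Hence $\lambda_{s+1}/\lambda_s\to1$ and $\|v_{s+1}^\perp\|\leqslant(1-c)\|v_s^\perp\|+o(\lambda_s)$. It follows that $v_s^\perp=o(\lambda_s)$ and $y_1^s\sim\langle b,w\rangle\lambda_s$. These facts yield the next lemma.

**Lemma 3.** *Under (17), for small $\delta$ and every $u^0\in\mathcal U_+$, relation (18) holds and*

$$J(u^s)\to\mathcal V(\mathcal P)=0,\qquad\varepsilon_s\to0,\qquad\varepsilon_{s+1}/\varepsilon_s\to1.$$

*All limit points of $y^s$ lie in $\{0\}\times[-1,1]^{d-1}$.*

**7. Lower bounds for the rate of convergence.** Let $d=1$. We use the two functions

$$\Lambda(L)=1-\cos L+e^{-2\gamma L},\qquad\Lambda(L)=2-\cos L-\cos(\sqrt2L-\nu),\tag{19}$$

where $\gamma$ is a positive integer and $\nu\notin2\pi\sqrt2\,\mathbb Z+2\pi\mathbb Z$. The first has one frequency, so $n=5$. The second has two, so $n=9$. The exponent $\beta$ does not depend on $\gamma$ or $\nu$.

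On $[0,\infty)$, both functions are positive, Lipschitz, and at least $1-\cos L$. For either of them,

$$P(L)=-\int_0^\infty e^{-\beta z}\Lambda(L+z)\,dz$$

is a negative profile, and

$$F'(y)=-\varepsilon^{\beta-1}\Lambda(L)\,\delta\sigma'(y)-\Theta'(y)<0\qquad(y>0).\tag{20}$$

So (17) holds. Using $J(u^s)\leqslant F(y^s)$ and restricting the integral for $P$ to $[0,2\pi]$, we obtain

$$\mathcal V(\mathcal P)-J(u^s)\geqslant c_\beta e^{-\beta L_s},\qquad c_\beta=2\pi e^{-2\pi\beta}.\tag{21}$$

It remains to bound the growth of $L_s$. We show that the method slows down wherever $F'$ is small.

Put $f_s=|F'(y^s)|$ and $E_s=F(y^s)-J(u^s)\geqslant0$. We have $|y^{s+1}-y^s|\leqslant\|b\|p_s$, and $F''(y)\to0$ as $y\downarrow0$. Hence $f_{s+1}=f_s+o(p_s)$. By (4), for large $s$,

$$0\leqslant E_{s+1}\leqslant E_s-\tfrac12p_s^2+\|b\|f_sp_s+o(p_s^2)\leqslant E_s-\tfrac14p_s^2+2\|b\|^2f_s^2.$$

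Since $E_s\leqslant Cp_s^2$ by (15) and (18), there is $c_1\in(0,1)$ such that

$$p_s^2\leqslant4E_s+8\|b\|^2f_s^2,\qquad E_{s+1}\leqslant(1-c_1)E_s+2\|b\|^2f_s^2.\tag{22}$$

Let $A=4\|b\|^2/c_1$, and call an index $s$ *good* if $E_s\leqslant Af_s^2$. For a large good index, (22) gives $p_s\leqslant Cf_s$, and hence $f_{s+1}=f_s(1+o(1))$. It also gives

$$E_{s+1}\leqslant(1-c_1/2)Af_s^2\leqslant Af_{s+1}^2.$$

Thus the next index is good too.

For a large index that is not good, (22) gives $E_{s+1}\leqslant(1-c_1/2)E_s$ and $p_s^2\leqslant CE_s$. If no large index were good, then $p_s$, and hence $y^s\leqslant\|b\|\sum_{j\geqslant s}p_j$, would decay geometrically. This contradicts $\varepsilon_{s+1}/\varepsilon_s\to1$.

Therefore all large indices are good, and $p_s\leqslant Cf_s$. By (20),

$$|L_{s+1}-L_s|\leqslant C\varepsilon_s^{\beta-2}\Lambda(L_s)=o\big(\Lambda(L_s)\big).$$

Since $\Lambda$ is Lipschitz, it is at least $\Lambda(L_s)/2$ between $L_s$ and $L_{s+1}$ for large $s$. Put $\Xi(L)=\int_0^Ldz/\Lambda(z)$. Then $\Xi(L_{s+1})-\Xi(L_s)\to0$, so

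$$\Xi(L_s)\leqslant s\qquad\text{for large }s.\tag{23}$$

Consider the first function in (19). On the interval $[2\pi j,\,2\pi j+e^{-2\pi\gamma j}]$ it is at most $2e^{-4\pi\gamma j}$. Hence $\Xi(2\pi j+1)\geqslant\frac12e^{2\pi\gamma j}$, and $\Xi(L)\geqslant ce^{\gamma L}$ for $L\geqslant1$. By (21) and (23),

$$\mathcal V(\mathcal P)-J(u^s)\geqslant cs^{-\beta/\gamma}\qquad\text{for large }s.$$

Given $\alpha>0$, we choose $\gamma>\beta/\alpha$.

Now consider the second function in (19), and let positive numbers $\tau_s\to0$ be given. Choose integers $s_j\to\infty$ with $\tau_{s_j}\leqslant c_\beta e^{-\beta(2\pi j+1)}$. Put

$$O_j=\Big\{\nu\in\mathbb R\ \Big|\ \int_{2\pi j}^{2\pi j+1}\frac{dL}{2-\cos L-\cos(\sqrt2L-\nu)}>s_j\Big\}.$$

This set is open by Fatou's lemma. It contains $2\pi\sqrt2j+2\pi\mathbb Z$, where the integral is infinite. Since $\sqrt2$ is irrational, $\bigcup_{j\geqslant i}O_j$ is dense for every $i$.

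By Baire's theorem, some $\nu$ outside the countable set $2\pi\sqrt2\,\mathbb Z+2\pi\mathbb Z$ belongs to infinitely many $O_j$. Fix this $\nu$; it does not depend on $u^0$. For all large such $j$, (23) gives $L_{s_j}<2\pi j+1$. Then (21) gives $\mathcal V(\mathcal P)-J(u^{s_j})\geqslant\tau_{s_j}$. This proves the first main result.

**Theorem 1.** (a) *For every $\alpha>0$ there is a tame problem with $n=5$ such that, for every $u^0$ in the open dense set $\mathcal U_+$, method (3) satisfies*

$$\mathcal V(\mathcal P)-J(u^s)\geqslant s^{-\alpha}\quad\text{for all sufficiently large }s.$$

(b) *For every positive sequence $\tau_s\to0$ there is a tame problem with $n=9$ such that, for every $u^0\in\mathcal U_+$,*

$$\mathcal V(\mathcal P)-J(u^s)\geqslant\tau_s\quad\text{for infinitely many }s.$$

*In both cases $J(u^s)\to\mathcal V(\mathcal P)$.*

**8. Divergence of the states.** Take $d=2$ and the frequencies $1$ and $2$, so that $n=10$. We use the profile

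$$P(\xi,L)=-\eta-(\xi-\sin L)^2,\qquad\eta=e^{-2\pi\beta}.$$

Let us check (17). For $y_1>0$,

$$\partial_2F=-2\sqrt2\,\varepsilon^\beta(\xi-\sin L)\,\sigma'(y_2)-\partial_2\Theta.$$

If $|y_2|>1$, then $|\xi|>1$, and both terms have the sign of $-y_2$. If $|y_2|\leqslant1$ and $\partial_2F=0$, then $\xi=\sin L$, and so $\partial_1F=-\beta\eta\,\varepsilon^{\beta-1}\delta\sigma'(y_1)-\partial_1\Theta<0$. Thus (17) holds and Lemma 3 applies.

Next we find the asymptotics of $J(u^s)$. Put $E_s=\varepsilon_s^\beta P(\xi_s,L_s)-J(u^s)$. By (14), (15) and (18), for large $s$,

$$0\leqslant E_s\leqslant\Theta(y^s)+Cp_s^2.$$

Eventually $y_1^s\leqslant1$, so $\Theta(y^s)=2(\partial_2\Theta(y^s))^2$. Pair the $v_2$ component of $\nabla J(u^s)$ with $w$. By (16) and $Kw=w$,

$$\langle b,w\rangle\,|\zeta_2-\partial_2\Theta(y^s)|\leqslant p_s.$$

Hence $E_s\leqslant C(p_s^2+\varepsilon_s^{4k})$, where $4k>\beta$.

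The increments of $L_s$ and $\xi_s$ tend to zero. So one step changes $\varepsilon_s^\beta P(\xi_s,L_s)$ by $o(\varepsilon_s^\beta)$. By (4),

$$E_{s+1}\leqslant E_s-\tfrac12p_s^2+o(\varepsilon_s^\beta)\leqslant(1-c)E_s+o(\varepsilon_s^\beta).$$

Since $\varepsilon_{s+1}/\varepsilon_s\to1$, it follows that $E_s=o(\varepsilon_s^\beta)$, that is,

$$J(u^s)=e^{-\beta L_s}\big(P(\xi_s,L_s)+o(1)\big).\tag{24}$$

Suppose that $\xi_s\to\xi$. Then $|\xi|\leqslant1$ by Lemma 3. Choose $L'\geqslant0$ with $\sin L'=\xi$, and $L''\in(L',L'+2\pi)$ with $|\xi-\sin L''|\geqslant1$. Let $s_j'$ and $s_j''$ be the first indices at which $L_s\geqslant L'+2\pi j$ and $L_s\geqslant L''+2\pi j$, respectively. Then $s_j'\leqslant s_j''$.

Since $L_s\to\infty$ with vanishing increments, both overshoots tend to zero. By (24),

$$\lim_je^{2\pi\beta j}J(u^{s_j'})=-e^{-\beta(L'+2\pi)}>-e^{-\beta L''}\geqslant\lim_je^{2\pi\beta j}J(u^{s_j''}).$$

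This contradicts the monotonicity of $J(u^s)$. Hence $y_2^s$ has no limit. This number is a coordinate of $x^s(t)$ for every $t\in[0,1]$, and it is a continuous linear functional of $u^s$. We obtain the second main result.

**Theorem 2.** *There is a tame problem with $n=10$ such that, for every $u^0$ in the open dense set $\mathcal U_+$, method (3) satisfies $J(u^s)\to\mathcal V(\mathcal P)$, but $x^s(1)$ has no limit in $\mathbb R^n$, $x^s(\cdot)$ has no limit in $L_2(T)$, and $u^s$ has no weak limit in $L_2(T)$.*

**9. Conclusion.** For tame problems, exact local search has finite length and an $O(1/s)$ rate in values once the convex part of the functional is sampled at finitely many times. Theorems 1 and 2 show that both properties can be lost when the integral term is retained. Neither failure depends on inexact steps, on ties in the maximum condition, or on a specially constructed initial control. Both come from (14): maximizing over part of the control turns semialgebraic data into a function that oscillates infinitely often.

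The construction uses the growth of $Q(t,\varepsilon)$ as $t,\varepsilon\to0$, so $\nabla g$ is continuous but not Lipschitz. Tame problems with a Lipschitz gradient $\nabla g$ are not covered by these examples.
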